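# An exponential lower bound for the interior-point trust-funnel algorithm with exact centering steps and bounded radii

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the interior-point trust-funnel algorithm of Curtis, Gould, Robinson and Toint (Math Program 161:73–134, 2017) can need exponentially many iterations on a system of linear inequalities, although it solves its subproblems exactly and takes a centering step in every iteration. We assume that the trust-region radii stay between two arbitrary positive constants, and that the parameters are set so that tangential steps are neither skipped nor discarded. The example has $N+1$ variables, polynomially many inequalities (with repetitions), polynomial bit size, and a zero objective. From a starting point with some very small slacks, the first $2^N$ steps are all accepted, yet they remove at most a fraction $2^{-N}$ of the constraint violation. By contrast, with a normal radius of order $M^{-1/2}$ and suitable other parameters, the algorithm is polynomial from any starting point on every feasible, bounded and suitably scaled system of $M$ inequalities.

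**Keywords** Interior-point methods · Barrier-SQP methods · Trust-region methods · Funnel mechanism · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C05 · 90C51 · 90C55 · 90C60

## 1 Introduction

We study the interior-point trust-funnel algorithm of Curtis, Gould, Robinson and Toint [6, Algorithm 2] on the simplest of its barrier subproblems,

$$\underset{x,\,s}{\text{minimize}}\ \ -\mu\sum_{j=1}^M\ln s_j\quad\text{subject to}\quad c(x)+s=0,\quad s>0,\tag{BSP}$$

where $c$ is affine. The solution is the analytic center of the polytope $\{x: c(x)\le0\}$. Each iteration combines a normal step, which reduces the constraint violation, with a tangential step, which here is a pure centering step.

Finite termination is proved in [6] for general nonlinear problems under regularity assumptions, and the success of interior-point methods on linear problems is given as a motivation. One may therefore hope to improve finite termination to a polynomial bound for (BSP), at least when every step is computed exactly. We prove that this is impossible when the radii are bounded above and below independently of the dimension and no tangential step is omitted (Theorem 4.9). We also prove that a polynomial bound does hold, under a scaling assumption and with suitable other parameters, when the normal radius is smaller than the tangential radius by a factor of order $\sqrt M$ (Theorem 5.2).

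The algorithm of [6] joins the funnel of Gould and Toint [10] to the scaled composite steps and slack reset of Byrd et al. [4,5]. Such steps avoid the false convergence found by Wächter and Biegler [18] for line-search methods. Curtis, Robinson and Samadi [7] give complexity bounds for a modified funnel method with equality constraints. Those bounds are polynomial in the inverse accuracy, not in its logarithm.

Earlier lower bounds for interior methods are of three kinds. Powell [15] and Todd and Ye [17] obtain bounds that are polynomial in the dimension. Allamigeon et al. [1,2] obtain exponential bounds for path-following methods, using data with exponentially many bits. Megiddo and Shub [13] show that trajectories of Dikin's affine-scaling method [9], which does not center, can pass near every vertex of the Klee–Minty cube [12]. We know of no earlier bound that is superpolynomial in the input size for a method that takes an exact trust-region centering step in each iteration.

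Several ingredients of our construction are borrowed. Repeating one inequality to weight it in the barrier is due to Renegar [16], and redundant inequalities were used to steer interior methods by Deza et al. [8]. Building a long path by repeated folding follows [3,12]. Iterates that creep along a polygonal or curved boundary appear in [14,15]. Our contribution is a mechanism that keeps the iterates near the boundary for exponentially many iterations while centering pushes them away.

Section 2 explains this mechanism informally. The example is defined in Sect. 3 and analyzed in Sect. 4. The polynomial bound is proved in Sect. 5, and Sect. 6 discusses what remains open.

### 1.1 Notation

Unmarked norms are Euclidean, $e$ is the vector of ones, $S=\operatorname{diag}(s)$, and $P=\operatorname{diag}(I,S)$. The Jacobian of $c$ is $J$, and $v=\|c(x)+s\|$ is the constraint violation. We often omit the iteration index $k$. In Sects. 3 and 4, $N$ is sufficiently large, and $\mathcal O$, $\Omega$ and $o$ refer to $N\to\infty$. These estimates are uniform in $k$ and depend only on the constants in Assumption 3.1.

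### 1.2 The algorithm with exact steps

We recall what [6, Algorithm 2] does on (BSP) when the subproblems are solved exactly and a normal step is computed whenever $v>0$. Iterates satisfy $s>0$ and $c(x)+s\ge0$. The normal step $n=(n^x,n^s)$ is the solution of least scaled norm of

$$\min_n\ \|c(x)+s+Jn^x+n^s\|\quad\text{s.t.}\quad\|P^{-1}n\|\le\delta^v,\quad s+n^s\ge\kappa_{\rm fbn}s.\tag{1.1}$$

The change in the barrier function along a step $d$ is modeled by

$$m^f(d)=-\mu e^TS^{-1}d^s+\tfrac12(d^s)^TDd^s,\qquad D=\operatorname{diag}\big(\min\{\kappa_{\rm D},\mu/s_j^2\}\big),$$

as in [6, (5.4)]. With $\delta^t=\min\{\kappa_{\rm vf}\delta^v,\delta^f\}$, the tangential step solves

$$\min_t\ m^f(n+t)\quad\text{s.t.}\quad Jt^x+t^s=0,\quad\|P^{-1}(n+t)\|\le\delta^t,\quad s+n^s+t^s\ge\kappa_{\rm fbt}(s+n^s).\tag{1.2}$$

Let $\pi^f$ be the norm of the projection of $P\nabla m^f(n)$ onto the null space of $(J\ \ S)$, and let $\pi^v=\|(J\ \ S)^T(c(x)+s)\|$. The algorithm stops when $\pi^f\le\epsilon_\pi$ and $v\le\epsilon_v$. It replaces $t$ by zero in three cases:

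- $\|P^{-1}n\|>\kappa_{\rm B}\delta^t$;
- $\pi^f\le\omega_t(\pi^v)$, where $\omega_t$ is a continuous increasing function with $\omega_t(0)=0$;
- $\|P^{-1}t\|>\kappa_{\rm tn}\|P^{-1}n\|$ and the following inequality fails:

$$-m^f(n+t)\ge\kappa_\delta\big(m^f(n)-m^f(n+t)\big).\tag{1.3}$$

Here $\kappa_{\rm fbn},\kappa_{\rm fbt},\kappa_{\rm B},\kappa_\delta\in(0,1)$ and $\kappa_{\rm tn}>1$.

Because $c$ is affine, $v$ never increases and the funnel rejects no step. If $t\ne0$ and (1.3) holds, the iteration is an *f-iteration*, judged by the ratio of actual to predicted decrease in the barrier function. Any other iteration with $n\neq0$ is a *v-iteration*, judged by the corresponding ratio for $v$, which equals one. We call an iteration *very successful* if its ratio is at least $\eta_2\in(0,1)$. The step $n+t$ is then accepted, the radii are not reduced, and the slacks are reset by $s\leftarrow\max\{s,-c(x)\}$.

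After an accepted f-iteration, a *safeguard* [6, (3.31)] raises $\delta^v$ to at least $\kappa_{\rm n}\|P^{-1}n^*\|$. The step $n^*$ minimizes $v$ along its scaled steepest descent direction.

Finally, $0\preceq SDS\preceq\mu I$ and $0\le z-\ln(1+z)\le z^2$ for $|z|\le\frac12$. Hence

$$\big|(\text{change in the barrier function along }d)-m^f(d)\big|\le\mu\|P^{-1}d\|^2\quad\text{if }\|S^{-1}d^s\|_\infty\le\tfrac12.\tag{1.4}$$

## 2 A preliminary view of the construction

This section is motivation only, and the proofs do not rely on it.

### 2.1 Diverting the tangential step

Suppose that the only violated inequality asks for a variable $\theta$ to be large, and that it is repeated $m$ times. The cheapest way to reduce the barrier function is then to increase $\theta$, which enlarges $m$ slacks at once. The normal steps take this slack back, so the incentive never wears off. On the other inequalities, both steps follow the affine-scaling direction for maximizing $\theta$.

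A polynomially small amount of true centering remains. It compounds, so a slack that is left alone cannot stay small for exponentially many iterations. Every small slack must be reduced again and again.

### 2.2 Corners

Consider a corner of a polygon, with slacks $s_-=h+\theta$ and $s_+=h-\theta$. An affine-scaling step multiplies them by $1+as_-$ and $1-as_+$ for some $a>0$. The first-order terms in $1/s_-+1/s_+$ cancel, and this sum increases by

$$a^2\Big(\frac{s_-}{1+as_-}+\frac{s_+}{1-as_+}\Big).$$

Passing a corner with steps of constant scaled length thus brings the iterates closer to the boundary by a constant factor.

We build an exponentially long path along which each small slack meets a corner every $\mathcal O(N^3)$ iterations. The slack reset supplies a matching lower bound on the distance to each corner, which keeps the diversion of Sect. 2.1 in force.

## 3 A family of linear feasibility problems

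The lower bound is proved under the following assumption.

**Assumption 3.1** The barrier parameter, tolerances and constants of the algorithm do not depend on $N$, and $\omega_t\le\mu$. There are constants $0<\delta_{\min}\le\delta_{\max}$ such that, while all iterations are very successful and the safeguard does not act, the radii satisfy

$$\delta_{\min}\le\delta^v\le\kappa_{\rm B}\delta^t\quad\text{and}\quad\delta^t\le\min\{\delta_{\max},\kappa_{\rm tn}\delta^v\}.$$

For example, one may take $\kappa_{\rm B}=0.9$ and $\kappa_{\rm tn}=2$, hold $\delta^t$ at any fixed value, and set $\delta^v=0.8\,\delta^t$. The conditions on $\omega_t$ and on the ratio of the radii ensure that no tangential step is replaced by zero.

Fix an integer $R$, a number $\Delta$ and a rational $q\in(0,1)$ such that

$$\frac{\delta_{\max}}{\sqrt R}\le\min\Big\{\frac1{20},\,1-\kappa_{\rm fbn},\,\frac{1-\kappa_{\rm fbt}}2\Big\},\qquad\Delta=\delta_{\min}\sqrt{\frac{1-\kappa_{\rm B}^2}{R}},\qquad q^2\Big(1+\frac{\Delta^2}{20}\Big)\ge1.\tag{3.1}$$

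We also set $\varepsilon=N^{-6}$, $\sigma=N^{-14}$ and $m=N^{40}$.

### 3.1 The inequalities

Let $\beta_j=q^j/(q+\dots+q^N)$ for $j=1,\dots,N$, so that $\beta_N$ is exponentially small. Define

$$G(\xi)=\sum_{j=1}^N\beta_j\max\Big\{|\xi|,\frac j{4N}\Big\}.$$

This function is even, convex and 1-Lipschitz, and it equals $|\xi|$ for $|\xi|\ge\frac14$. It has $2N+1$ affine pieces, and its slope jumps by $\beta_j$ at the kinks $\pm j/(4N)$.

We use the variables $X=(X_0,\dots,X_N)=2^{N^2}x$ and write $\theta=X_N$. For $i=1,\dots,N$, let

$$\xi_i=X_i-2^{i-1},\qquad p_i=\tfrac38+\tfrac i{4N},\qquad h_1=X_0-p_1,\qquad h_i=p_i-X_0\quad(i\ge2).$$

The *pieces of level $i$* are the $2N+1$ affine pieces of $G(\xi_i)$ and the two functions $\pm\xi_i+\beta_Nh_i$. The *weight* $\beta_\varphi$ of a piece $\varphi$ of $G$ is the smallest slope jump at an end of its interval. The other two pieces have weight $\beta_N$. The inequalities are

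$$\begin{aligned}\ell_\varphi&:=\varphi(X)-X_{i-1}\le0\quad\text{for each piece $\varphi$ of each level }i,\\ \ell_{\rm top}&:=X_0-2\cdot4^N\le0,\\ \ell_T&:=4^N-\theta\le0.\end{aligned}$$

We call the last one the *target*. The index $\varphi$ also ranges over "top", with $\beta_{\rm top}=1$.

The vector $c(x)$ consists of $R$ copies of each $N^7\ell_\varphi/\beta_\varphi$ and $Rm$ copies of $2^{-N}m^{-1/2}\ell_T$. Thus $M=\mathcal O(N^{40})$, and each coefficient is a rational with $\mathcal O(N^2)$ bits. The point with $X_0=\frac32\cdot4^N$ and $X_i=\frac54\cdot4^N$ for $i\ge1$ is strictly feasible.

### 3.2 The track and its corners

For $1\le\theta\le2^N-1$, define the *track* $\bar X(\theta)$ by $\bar X_N=\theta$ and $\bar X_{i-1}=G(\bar\xi_i)$, where $\bar\xi_i=\bar X_i-2^{i-1}$. Our first result describes it explicitly.

**Lemma 3.1** *Let $K$ be an integer nearest to $\theta$, and let $i$ be such that $K$ is an odd multiple of $2^{i-1}$. Then $\bar\xi_i=\pm(\theta-K)$, and $|\bar\xi_l|\ge\frac12$ for $l\neq i$. Moreover, $\bar X_0=G(\theta-K)$ if $i=1$, and $\bar X_0=1-G(\theta-K)$ otherwise.*

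*Proof* First replace $G$ by the absolute value. Downward induction shows that $|\bar\xi_l|$ is then the distance from $\theta$ to the odd multiples of $2^{l-1}$, which is at least $\frac12$ for $l\ne i$. Restoring $G$ changes nothing above level $i$. Below that level, it has the same effect as replacing $\theta$ by $K+G(\theta-K)$. □

Given $\theta$, let $\varphi_i$ be a largest piece of level $i$ at $\bar X(\theta)$, and let $\beta^{(i)}$ be its weight. By Lemma 3.1,

$$|\bar\xi_i|\le\tfrac5{16}\quad\Longrightarrow\quad h_i\le-\tfrac1{16}\ \text{ at }\bar X(\theta).\tag{3.2}$$

Hence $\varphi_i$ changes exactly at the following values of $\theta$, which we call the *corners of level $i$*:

- *turning corners* $K\pm j/(4N)$, of weight $\beta_j$, where $K$ is an odd multiple of $2^{i-1}$ and $1\le j\le N$;
- *clock corners* $K\pm p_i$, of weight $\beta_N$, where $K$ is odd.

Consecutive corners are between $1/(4N)$ and $1/4$ apart. Consecutive corners of one level are at most 2 apart, and the ratio of their weights lies in $[q,1/q]$.

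Let $\theta_c$ be a corner nearest to $\theta$, and let $\beta$ be its weight. As $\theta$ increases through $\theta_c$, a piece $\varphi^-$ is replaced by a piece $\varphi^+$, and both have weights in $[q\beta,\beta]$. Let $i_*$ be the level of $\theta_c$ for a turning corner, and let $i_*=0$ for a clock corner. Then

$$(\varphi^+-\varphi^-)/\beta=\pm X_{i_*}+\text{constant},\quad\text{and this equals }\theta-\theta_c\text{ at }\bar X(\theta).\tag{3.3}$$

For every level $l\neq i_*$, the piece $\varphi_l$ has weight $\beta_N$ and slope $\pm1$ in $X_l$.

We call $\varphi^-$, $\varphi^+$ and the pieces $\varphi_l$ of the other levels *basic*. There are $N+1$ of them. The next lemma separates all other pieces from the track.

**Lemma 3.2** *Let $\varphi$ be a nonbasic piece of level $i$, and let $D_\varphi=\|\nabla\varphi-\nabla\varphi_i\|_1$. Then $D_\varphi\ge\max\{\beta_\varphi,\beta^{(i)}\}$, and the gap $\varphi_i-\varphi$ at $\bar X(\theta)$ is $\Omega(D_\varphi/N)$.*

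*Proof* The first claim follows from the definition of the weights. For the second, note that if $\varphi$ is a piece of $G$, then $G-\varphi$ at $\bar\xi_i$ is a sum over the kinks between $\bar\xi_i$ and the interval of $\varphi$. Each kink contributes its slope jump times its distance from $\bar\xi_i$.

Suppose that $|\bar\xi_i|\le\frac5{16}$, so that $\varphi_i$ is a piece of $G$. Every kink in the sum is at distance at least $1/(8N)$, except possibly that of $\theta_c$. If that kink occurs, then so does an adjacent one, because $\varphi$ is nonbasic, and the adjacent jump is at least $q$ times as large. This proves the claim for pieces of $G$.

Passing from $\pm\xi_i$ to $\pm\xi_i+\beta_Nh_i$ adds $\beta_N$ to $D_\varphi$ and, by (3.2), at least $\beta_N/16$ to the gap. If $\pm\xi_i$ is basic, the resulting $D_\varphi$ is at most $2\beta_N$. So the claim holds for these two pieces as well.

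Suppose now that $|\bar\xi_i|>\frac5{16}$. Two pieces have slope $\operatorname{sign}\bar\xi_i$, and one of them is $\varphi_i$. The other has $D_\varphi=\beta_N$ and gap $\beta_N|h_i|$, where $|h_i|\ge1/(8N)$ unless that piece is basic. Every remaining piece has gap at least $D_\varphi/32$, because all kinks are at distance at least $\frac1{16}$. □

### 3.3 Reduced variables and the starting point

Copies of an inequality will always have equal slacks. We write these as $s_\varphi$ and $s_T$, in the units of $\ell_\varphi$ and $\ell_T$, and we abbreviate $s_{\varphi^\pm}$ to $s_\pm$. With residuals $r_\varphi=\ell_\varphi+s_\varphi$ and $r_T=\ell_T+s_T$,

$$\frac{v^2}R=\sum_\varphi\frac{r_\varphi^2}{\sigma\beta_\varphi^2}+\frac{r_T^2}{4^N}.\tag{3.4}$$

Consider a step $d$ that changes $X$ by $\dot X$, multiplies $s_\varphi$ by $1+z_\varphi$, and multiplies $s_T$ by $1+\zeta/\sqrt m$. We represent it by $(y,\zeta)$, where $y=(\sqrt\nu\dot X,z)$ and $\nu=2^{-2N^2}/R$. Then

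$$\|P^{-1}d\|^2=R(\|y\|^2+\zeta^2).$$

The step changes $r_\varphi$ by $(\mathcal Ay)_\varphi:=\nabla\ell_\varphi^T\dot X+s_\varphi z_\varphi$. We let $e_\theta$ be the vector with $e_\theta^Ty=\dot X_N$.

The starting point has $X_0=\frac5{16}$. Its other coordinates are determined in turn by

$$|\xi_i|+\beta_N\max\{h_i,0\}=X_{i-1}-\varepsilon\beta_N,$$

where $\xi_i$ has the sign of $\bar\xi_i(\frac{21}{16})$. Thus $X=\bar X(\frac{21}{16})+\mathcal O(N\beta_N)$. We take $s_\varphi=-\ell_\varphi>0$ and $s_T=1$. The smallest slack of each level is then $\varepsilon\beta_N$, and the initial violation satisfies $v_0^2/R\le4^N$.

## 4 Slow progress of the trust-funnel algorithm

We measure the distance of level $i$ from the boundary by

$$H_i=\Big(\sum_{\varphi\text{ of level }i}\frac1{s_\varphi}\Big)^{-1},$$

and the distance to the nearest corner by $\varsigma=\sqrt{s_-^2+s_+^2}\,/\beta$.

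**Definition 4.1** An iterate is *regular* if copies have equal slacks and

- (R1) $1\le\theta\le2^N-1$, $\ v\le v_0$, and $s_T\le2\sqrt m/\Delta$;
- (R2) $0\le r_\varphi\le N^3\sigma\beta_\varphi$ for all $\varphi$, and $r_{\rm top}\le\sigma N^{-2}$;
- (R3) $H_i\le2q^{-2}\varepsilon\beta^{(i)}$ for all $i$;
- (R4) $\varsigma\ge q^2\sigma/2$.

We begin by locating such an iterate.

**Lemma 4.2** *If (R1)–(R3) hold, then:*

(i) *$s_\varphi=\Omega(D_\varphi/N)$ for each nonbasic piece, and $s_{\rm top}\ge4^N$;*

(ii) *the smallest slack of level $i$ is $\mathcal O(N^{-5}\beta^{(i)})$ and belongs to a basic piece;*

(iii) *$(s_--s_+)/\beta=\theta-\theta_c+\mathcal O(N^{-4})$ and $\varsigma=|\theta-\theta_c|+\mathcal O(N^{-4})$.*

*Proof* The smallest slack of level $i$ is at most $(2N+3)H_i=\mathcal O(N^{-5}\beta^{(i)})$. Therefore, over the pieces of this level,

$$X_{i-1}-\max_\varphi\varphi(X)=\min_\varphi(s_\varphi-r_\varphi)=\mathcal O(N^{-5}).$$

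The maximum differs from $G(\xi_i)$ by at most $\beta_N(1+\|X-\bar X\|_\infty)$. Since $G$ is 1-Lipschitz, summing over the levels gives $\|X-\bar X(\theta)\|_\infty=\mathcal O(N^{-4})$. In particular, $s_{\rm top}\ge4^N$.

For a nonbasic piece we have $s_\varphi\ge\varphi_i(X)-\varphi(X)-r_{\varphi_i}$. Lemma 3.2 and (R2) now give (i), and (ii) follows. Part (iii) follows from (ii), (3.3) and the identity $s_--s_+=\varphi^+(X)-\varphi^-(X)+r_{\varphi^-}-r_{\varphi^+}$. □

Call a vector $b$ *admissible* if $|b_{\rm top}|\le1$ and $|b_\varphi|\le\max\{\beta_\varphi,\beta^{(i)}\}$ for every piece $\varphi$ of every level $i$. The next result shows that admissible changes of the residuals can be produced by steps of polynomial length.

**Lemma 4.3** *At a regular iterate, let $b$ be admissible. The equations $\nabla\ell_\varphi^T\dot X=b_\varphi$ for basic $\varphi$ have a unique solution, and it satisfies*

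$$\dot X_N=(b_+-b_-)/\beta+\mathcal O(N\beta_N).\tag{4.1}$$

*This solution extends to a vector $y(b)$ with $\mathcal Ay(b)=b$ and $\|y(b)\|=\mathcal O(N^2)$.*

*Proof* By (3.3), subtracting the equations for $\varphi^\pm$ gives $\pm\dot X_{i_*}=(b_+-b_-)/\beta$, which is at most 2 in absolute value. The remaining equations read

$$\dot X_{l-1}=a_l\dot X_l-b_{\varphi_l}+\mathcal O(\beta_N|\dot X_0|),$$

where $|a_l|\le1$. For $l\ne i_*$ we have $|a_l|=1$ and $|b_{\varphi_l}|\le\beta_N$.

Working upward and downward from $i_*$ gives $\|\dot X\|_\infty\le3+N\beta_N(1+\|\dot X\|_\infty)$. All solutions are therefore $\mathcal O(1)$, so the square system is nonsingular. The upward recursion gives (4.1), with the sign fixed by (3.3).

Set $z_\varphi=(b_\varphi-\nabla\ell_\varphi^T\dot X)/s_\varphi$. For a nonbasic piece, the numerator equals $b_\varphi-b_{\varphi_i}-(\nabla\varphi-\nabla\varphi_i)^T\dot X=\mathcal O(D_\varphi)$. By Lemma 4.2(i), each of the $\mathcal O(N^2)$ entries of $z$ is $\mathcal O(N)$. □

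Let $g$ be the orthogonal projection of $e_\theta$ onto the null space of $\mathcal A$, and let $\gamma=\|g\|>0$. This is the affine-scaling direction for maximizing $\theta$. Write $e_\theta=g+\mathcal A^Tw$, so that the slack components of $g$ are $g_\varphi=-s_\varphi w_\varphi$. We now estimate $\gamma$ and $w$.

**Lemma 4.4** *At a regular iterate, $\gamma\le(1+o(1))\varsigma\le1$ and $\gamma=\Omega(\min\{\varsigma,N^{-2}\})=\Omega(\sigma)$. For every admissible $b$,*

$$w^Tb=(b_+-b_-)/\beta+\mathcal O(N^2\gamma).\tag{4.2}$$

*Proof* The unit vector $g/\gamma=(\sqrt\nu\dot X,z)$ solves the basic equations with right-hand sides $-s_\varphi z_\varphi$. By Lemma 4.2, these are admissible up to a constant factor. Thus (4.1) gives $\gamma=\dot X_N\le\varsigma+\mathcal O(N\beta_N)$. The upper bound follows from (R4) and Lemma 4.2(iii).

Next, Lemma 4.3 gives

$$w^Tb=(e_\theta-g)^Ty(b)=(b_+-b_-)/\beta+\mathcal O(N\beta_N+N^2\gamma).$$

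In particular, $\beta w_\pm=\pm1+\mathcal O(N\beta_N+N^2\gamma)$. Since $\gamma^2\ge s_-^2w_-^2+s_+^2w_+^2$, either $N^2\gamma=\Omega(1)$ or $\gamma\ge\varsigma/2$. This proves the lower bound. It also shows that $N\beta_N=o(\gamma)$, which gives (4.2). □

We turn to the steps. Put $\Delta_n=\delta^v/\sqrt R$ and $\Delta_t=\sqrt{((\delta^t)^2-(\delta^v)^2)/R}$. For radii as in Assumption 3.1, both lie in $[\Delta,\frac1{20}]$. Define $\alpha\in(0,\pi/2)$ by $\tan\alpha=\gamma\sqrt m/s_T$.

Without their bounds on the slacks, (1.1) and (1.2) are convex and invariant under permutations of copies. They therefore have solutions that treat copies equally, and these satisfy the bounds by (3.1). We will see that both trust-region multipliers are positive, so there are no other solutions.

**Lemma 4.5** *At a regular iterate, the safeguard does not act. The normal step has $\|P^{-1}n\|=\delta^v$ and*

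$$(y,\zeta)=\Delta_n(\sin\alpha\cdot g/\gamma,\,-\cos\alpha)+\mathcal O(N^{-9}),\qquad e_\theta^Ty=\Delta_n\gamma\sin\alpha+\mathcal O(N^{-9}).$$

*It leaves a positive target residual. It leaves residuals $\sigma\beta_\varphi^2u_\varphi$ in the other inequalities, where*

$$\beta_\varphi u_\varphi=(1-o(1))\beta_\varphi w_\varphi+\mathcal O(N^{-6})=\mathcal O(N^2)\quad\text{and}\quad|u_{\rm top}|\le N4^{-N}.$$

*Proof* Consider first the safeguard. The direction $\dot X_i=N+1-i$ decreases $\ell_\varphi$ for every piece. By (R1) and (R2), the derivative of $v^2/(2R)$ along it is at most $-r_T/4^N+(N+1)N^{-2}\le-\frac12$. Hence $\|J^T(c+s)\|\ge2^{N^2}N^{-2}$.

On the other hand, $v$ and all slacks are $2^{\mathcal O(N)}$, and the rows $\pm\xi_i-X_{i-1}$ show that $\sigma_{\min}(J)\ge2^{N^2}$. So $(J\ \ S)$ maps the unit scaled steepest descent direction to a vector of norm $\Omega(2^{N^2})$. Since $\|(J\ \ I)n^*\|\le v$, we obtain $\|P^{-1}n^*\|=o(1)$, and the safeguard does not act.

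No step in the trust region makes all residuals vanish. Such a step would have $\mathcal Ay=-r$, and hence $e_\theta^Ty=g^Ty-w^Tr=\mathcal O(1)$, whereas the target requires $e_\theta^Ty\ge4^N-\theta$. As $(J\ \ S)$ has full row rank, the trust-region multiplier is positive.

The normal step thus minimizes the new value of (3.4) plus $(\|y\|^2+\zeta^2)/\tau$ for some $\tau>0$. Consider this minimizer for an arbitrary $\tau\ge1/N$, and write its residuals as $\sigma\beta_\varphi^2u_\varphi$ and $4^Nu_T$. We have $|u_T|\le1$ because $v\le v_0$. Stationarity gives

$$y=\tau u_Tg+y^\perp,\qquad y^\perp=\tau\mathcal A^T(u_Tw-u),\qquad\zeta=-\tau u_Ts_T/\sqrt m.\tag{4.3}$$

Let $U=\max_\varphi\beta_\varphi|u_\varphi|$. The vector $y^\perp$ is the shortest one with $(\mathcal Ay^\perp)_\varphi=\sigma\beta_\varphi^2u_\varphi-r_\varphi$. Lemma 4.3 therefore gives $\|y^\perp\|=\mathcal O(N^2\sigma(U+N^3))$. For admissible $b$, it follows that

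$$u^Tb-u_Tw^Tb=-y(b)^Ty^\perp/\tau=\mathcal O\big(N^{-9}(U+N^3)\big).$$

Apply this to multiples of coordinate vectors and use (4.2). We obtain $U=\mathcal O(N^2)$, and then $\|y^\perp\|=\mathcal O(N^{-9})$ and $\beta_\varphi(u_\varphi-u_Tw_\varphi)=\mathcal O(N^{-6})$.

At $\tau=1/N$, (4.3) and (R1) show that the minimizer has norm $\mathcal O(1/N)<\Delta_n$. This norm increases with $\tau$. So the actual step has $\tau>1/N$, and the estimates apply to it.

By (4.2), $e_\theta^Ty^\perp=w^T\mathcal Ay^\perp=\mathcal O(N^{-9})$. Hence $\theta$ changes by $\mathcal O(1)$, and $u_T=1-o(1)$. The formulas for the step follow from (4.3) and $\|y\|^2+\zeta^2=\Delta_n^2$. Finally, $|u_{\rm top}|=|z_{\rm top}|/(\tau s_{\rm top})\le N4^{-N}$. □

The next lemma makes the diversion of Sect. 2.1 precise.

**Lemma 4.6** *At a regular iterate, the tangential step is nonzero and is kept, and the iteration is very successful. The full step satisfies*

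$$y=\lambda g/\gamma+\mathcal O(N^{-5}),\qquad e_\theta^Ty=(\lambda+o(1))\gamma+\mathcal O(N^{-9})\tag{4.4}$$

*for some $\lambda\in[\Delta,\frac1{20}]$. The next iterate satisfies (R2) and the last two conditions of (R1).*

*Proof* In reduced variables, the tangential steps are those with $\mathcal Ay=0$ and $\zeta=\sqrt m\,g^Ty/s_T$. They are orthogonal to the normal step, so (1.2) restricts them to a ball of radius $\Delta_t$. Their space is the orthogonal sum of the line through the unit vector

$$p=(\cos\alpha\cdot g/\gamma,\ \sin\alpha)$$

and a subspace on which $\zeta=0$.

Throughout the trust region, the gradient of $-m^f/(\mu R)$ is $(0,\sqrt m)+\mathcal O(N)$. Its projection onto the tangential space is $\sqrt m\sin\alpha\cdot p+\mathcal O(N)$. By (R1) and Lemma 4.4, $\sqrt m\sin\alpha=\Omega(\sqrt m\,\sigma)=\Omega(N^6)$.

The trust-region multiplier is therefore positive, and the tangential step is $\Delta_tp+\mathcal O(N^{-5})$. Adding the normal step gives (4.4) with $\lambda=\Delta_n\sin\alpha+\Delta_t\cos\alpha$.

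The same estimate shows that $\pi^f$ and $m^f(n)-m^f(n+t)$ are $\Omega(N^6)$. By Assumption 3.1, none of the three tests replaces $t$ by zero. If the iteration is an f-iteration, its ratio is $1-o(1)$ by (1.3) and (1.4). Otherwise its ratio is one.

After the reset, $r_\varphi=\sigma\beta_\varphi^2\max\{u_\varphi,0\}$, which gives (R2). The slack $s_T$ is not reset, and the full step has $\zeta=\Delta_t\sin\alpha-\Delta_n\cos\alpha+o(1)$. If $s_T\ge\sqrt m/\Delta$, then $\tan\alpha\le\Delta$ and $\zeta<0$. Otherwise $s_T$ grows by at most five percent. In both cases $s_T\le2\sqrt m/\Delta$ is preserved. □

We now show that one iteration can increase $H_i$ only slightly, and that it reduces $H_i$ by a constant factor in the middle of a corner. Primes denote values at the next iterate, after the reset.

**Lemma 4.7** *At a regular iterate, the following hold.*

(i) *$H_i'\le H_i+\mathcal O(N^{-10}\beta^{(i)})$ for every level $i$.*

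(ii) *If $|\theta-\theta_c|\le2N^{-3}$, then, with $\iota=\sigma\beta_{\varphi^-}^2/\beta\in[q^2\sigma\beta,\sigma\beta]$,*

$$s_-'=s_-\Big(1+\frac{\lambda s_-}{\beta\varsigma}+o(1)\Big)+(1+o(1))\iota,\qquad s_+'=s_+\Big(1-\frac{\lambda s_+}{\beta\varsigma}+o(1)\Big).$$

(iii) *If in addition $\frac12\le s_-/s_+\le2$, then $H_i'\le q^2H_i+\mathcal O(N^{-10}\beta^{(i)})$ for the level $i$ of $\theta_c$.*

*Proof* All sums below run over the pieces of level $i$. Before the reset, $1/H_i$ changes by

$$-\sum\frac{z_\varphi}{s_\varphi}+\sum\frac{z_\varphi^2}{s_\varphi(1+z_\varphi)}.\tag{4.5}$$

By (4.4), the first term equals $(\lambda/\gamma)\sum w_\varphi+\mathcal O(N^{-5}/H_i)$.

Let $b$ equal $\beta^{(i)}$ on level $i$ and zero elsewhere. This vector is admissible and has $b_+=b_-$. Hence (4.2) and (R3) give

$$\frac1\gamma\sum w_\varphi=\mathcal O(N^2/\beta^{(i)})=\mathcal O(N^{-4}/H_i).$$

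The second term of (4.5) is nonnegative. So the step multiplies $H_i$ by at most $1+\mathcal O(N^{-4})$.

The reset adds $\sigma\beta_\varphi^2\max\{-u_\varphi,0\}=\mathcal O(N^{-12}\beta_\varphi)$ to $s_\varphi$. For a nonbasic piece this is a relative change of $\mathcal O(N^{-11})$. For a basic piece it is an absolute change of $\mathcal O(N^{-12}\beta^{(i)})$. The function $H_i$ is homogeneous of degree one, and its partial derivatives are positive with sum at most one. The reset thus adds $\mathcal O(N^{-12}\beta^{(i)})$ to $H_i$. Together with (R3), this proves (i).

Under the hypothesis of (ii), $\gamma=\mathcal O(N^{-3})$. By (4.2) and Lemma 4.5, both $\beta w_\pm$ and $\beta u_\pm$ equal $\pm1+o(1)$. Consequently $\gamma=(1+o(1))\varsigma$, the reset adds $(1+o(1))\iota$ to $s_-$, and it does not change $s_+$. Now (4.4) gives (ii).

In case (iii) we have $|z_\pm|\ge\Delta/3$. The nonbasic pieces contribute only $\mathcal O(N^2/\beta^{(i)})=o(1/H_i)$ to $1/H_i$. The second term of (4.5) is therefore at least $(\Delta^2/10-o(1))/H_i$, and (iii) follows from the choice of $q$ in (3.1). □

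These one-step estimates allow us to close the induction.

**Lemma 4.8** *The iterates with indices $0,\dots,2^N$ are regular.*

*Proof* The starting point satisfies (R1)–(R3), and it satisfies (R4) by Lemma 4.2(iii). Suppose that iterates $0,\dots,k$ are regular, with $k<2^N$, so that the preceding lemmas apply to iterations $0,\dots,k$.

The *passage* of a corner $\theta_c$ ahead of the starting point begins at the first iterate with $\theta\ge\theta_c-N^{-3}$. It lasts as long as $\theta\le\theta_c+N^{-3}$.

*Motion outside passages.* By (4.4) and Lemmas 4.2 and 4.4, every iteration satisfies

$$|\theta'-\theta|\le\tfrac1{10}|\theta-\theta_c|+\mathcal O(N^{-4}).\tag{4.6}$$

If $|\theta-\theta_c|>N^{-3}$, the same results give $\theta'-\theta=\Omega(N^{-3})$. Hence the corners are met in order, and each passage begins with $-N^{-3}\le\theta-\theta_c\le-\frac12N^{-3}$.

*Motion within a passage.* At its first iterate, $s_+/\beta$ is of order $N^{-3}$ and $s_-/\beta=\mathcal O(N^{-5})$. While $|\theta-\theta_c|\le2N^{-3}$, Lemma 4.7(ii) shows that:

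- $s_-/s_+$ increases, and $s_-\ge(1-o(1))\iota$ from the second iterate on;
- if $s_-\le s_+$, then $s_+'\le(1-\Delta/2)s_+$;
- if $s_-\ge s_+$, then $s_-'\ge(1+\Delta/2)s_-$.

By Lemma 4.2(iii), these facts keep $\theta\ge\theta_c-2N^{-3}$, so they hold throughout the passage. They also show that the passage lasts $\mathcal O(\log N)$ iterations.

The ratio $s_-/s_+$ is below $\frac12$ at the first two iterates. After that it grows by a factor less than 4 per iteration. Its first value that is at least $\frac12$ is therefore less than 2. By Lemma 4.2(iii) and (4.6), the passage cannot end before the iteration that starts from this value. We call this iteration the *contraction* of the corner. Lemma 4.7(iii) applies to it.

*Control of $H_i$.* Consecutive corners of level $i$ are at most 2 apart. Between their contractions there are $\mathcal O(N)$ passages and $\mathcal O(N^3)$ other iterations, so $\mathcal O(N^3)$ iterations in all.

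We claim that $H_i\le\varepsilon\beta$ just after the contraction of any corner of level $i$ and weight $\beta$. The starting point satisfies this bound with $\beta=\beta_N$ and serves as the base case.

Until the next contraction of this level, we have $q^2\beta\le\beta^{(i)}\le\beta/q$. Lemma 4.7(i) then gives

$$H_i\le\varepsilon\beta+\mathcal O(N^3\cdot N^{-10}\beta)=(1+o(1))\varepsilon\beta.\tag{4.7}$$

The next corner has weight $\tilde\beta\ge q\beta$. Its contraction yields $H_i\le(q^2+o(1))\varepsilon\beta\le\varepsilon\tilde\beta$, which proves the claim. In particular, (4.7) gives (R3) at iterate $k+1$.

*The remaining conditions.* By (4.6) and the description of the motion, $1\le\theta\le2+(k+1)/2\le2^N-1$ at iterate $k+1$. With Lemma 4.6, this gives (R1) and (R2).

If iterate $k$ lies in a passage, then (R4) follows from $s_-'\ge(1-o(1))\iota$. Otherwise, iterate $k+1$ is at distance at least $\frac12N^{-3}$ from every corner, and (R4) follows from Lemma 4.2(iii). □

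We can now state the lower bound.

**Theorem 4.9** *Let Assumption 3.1 hold. For all sufficiently large $N$, there is a strictly feasible system of $M=\mathcal O(N^{40})$ linear inequalities in $N+1$ variables, and a starting point, with the following properties.*

(i) *All data are rationals with $\mathcal O(N^2)$ bits, and the set $\{x:\|\max\{c(x),0\}\|\le v_0\}$ has diameter at most one.*

(ii) *Each of the first $2^N$ iterations of the algorithm of Sect. 1.2 is very successful and includes a nonzero exact tangential step.*

(iii) *For all $k\le2^N$, we have $v_k\ge(1-2^{-N})v_0>\epsilon_v$. In particular, the algorithm needs more than $2^N$ iterations.*

*Proof* We use the system of Sect. 3. On the set in (i), every $\ell_\varphi$ is at most $v_0\le\sqrt R\,2^N$. The row $\ell_{\rm top}$ and the rows $\pm\xi_i-X_{i-1}$ then give $\|X\|=2^{\mathcal O(N)}$. Since $x=2^{-N^2}X$, part (i) follows.

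Part (ii) follows from Lemmas 4.6 and 4.8. For (iii), only the target contributes to $v_0$, and its initial residual lies between $4^N-1$ and $4^N$. At every regular iterate, $r_T\ge4^N-\theta\ge4^N-2^N$. Now use (3.4). □

## 5 A polynomial bound for short normal steps

This section shows that the algorithm is not inherently exponential on (BSP). The argument is a potential reduction in the tradition of [11,16]. The rule that skips tangential steps serves as a test of centrality. We return to the original variables and write $r=c(x)+s\ge0$.

**Assumption 5.1** The system $c(x)\le0$ is feasible, and the set $\mathcal X=\{x:\|\max\{c(x),0\}\|\le v_0\}$ has diameter at most one. After very successful iterations, the radii keep their initial values $\delta^t=\delta$ and $\delta^v=\delta^2/(2\sqrt M)$, where

$$0<\delta\le\min\Big\{\kappa_{\rm B},\,1-\kappa_{\rm fbn},\,\frac{1-\kappa_{\rm fbt}}2,\,\frac{1-\kappa_\delta}{20},\,\frac{1-\eta_2}{80}\Big\}.$$

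Moreover, $\epsilon_\pi=\mu/4$ and $\omega_t(a)=\frac\mu4\cdot\frac a{a+a_0}$ with $a_0=\epsilon_v^2/(4M)$, and the safeguard does not act.

For a bounded polytope, the condition on $\mathcal X$ can be met by rescaling $x$. The run without the safeguard will be shown to be finite. Hence the last condition holds for all sufficiently small $\kappa_{\rm n}>0$, depending on the instance.

The following lemma is a version of a standard property of approximate analytic centers.

**Lemma 5.1** *Under Assumption 5.1, if $\pi^f\le\mu/4$, then $\|S^{-1}r\|\le4M$.*

*Proof* Let $p$ be the projection of $(0,e)$ onto the null space of $(J\ \ S)$. Then $\|p\|\le\pi^f/\mu+\delta^v\le\frac12$.

Take a feasible $x^*$ and put $\xi=S^{-1}(r-c(x^*))\ge S^{-1}r\ge0$. The vector $(x^*-x,\xi-e)$ lies in the null space, and $x,x^*\in\mathcal X$. Therefore

$$\|\xi\|_1-M=p^T(x^*-x,\xi-e)\le\tfrac12\big(1+\|\xi\|_1+\sqrt M\big),$$

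which gives $\|\xi\|_1\le4M$. □

**Theorem 5.2** *Let Assumption 5.1 hold. Let $L\ge1$ be such that $v_0$, $1/\epsilon_v$, the reciprocals of the initial slacks, and $\max_{x\in\mathcal X}\|c(x)\|_\infty$ are all at most $\exp(L)$. Then the algorithm of Sect. 1.2 terminates after $\mathcal O(\delta^{-2}M^{3/2}L)$ iterations, where the implied constant is absolute.*

*Proof* The bounds on the slacks in (1.1) and (1.2) are implied by the trust regions, and $\delta^v\le\kappa_{\rm B}\delta$. Also,

$$|m^f(n)|\le\mu\big(\sqrt M\delta^v+(\delta^v)^2/2\big)\le\mu\delta^2.$$

Put $\phi=-\sum_j\ln s_j$, and consider an iteration in which the algorithm does not stop.

If $\pi^f\le\mu/4$, then $v>\epsilon_v$. Lemma 5.1 gives $\pi^v\ge\|Sr\|\ge v^2/\|S^{-1}r\|\ge a_0$, and so $\omega_t(\pi^v)\ge\mu/8$. Since $\omega_t<\mu/4$, only two cases can occur.

*Case 1: a tangential step is computed and $\pi^f>\mu/8$.* A step of scaled length $\delta/2$ along the projected negative gradient is feasible for (1.2). Hence

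$$m^f(n)-m^f(n+t)\ge\mu(\delta/16-\delta^2/8)\ge\mu\delta/20.$$

Thus (1.3) holds, $t$ is kept, and $-m^f(n+t)\ge\mu\delta/40$. By (1.4), the ratio is at least $1-40\delta\ge\max\{\eta_2,\frac12\}$. The iteration is very successful and reduces $\phi$ by at least $\delta/80$.

*Case 2: $t=0$, $\pi^f\le\mu/4$ and $v>\epsilon_v$.* By Lemma 5.1, the step $(0,-\delta^vr/(4M))$ is feasible for (1.1). The iteration is very successful and multiplies $v$ by at most $1-\delta^v/(4M)$. By (1.4), it increases $\phi$ by at most $2\delta^2$.

The reset increases neither $v$ nor $\phi$. Case 2 therefore occurs at most $k_2=1+8ML/\delta^v$ times. Initially $\phi\le ML$, and always $\phi\ge-2ML$, because $s_j\le2\exp(L)$. Hence Case 1 occurs at most $(80/\delta)(3ML+2\delta^2k_2)$ times. □

For fixed $\epsilon_v$, the problems and starting points of Theorem 4.9 satisfy the requirements of Theorem 5.2 with $L=\mathcal O(N)$.

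## 6 Conclusion and discussion

We have shown that, under Assumption 3.1, the trust-funnel algorithm admits no polynomial iteration bound, even for a zero objective and linear constraints. In the example, no step is inexact, skipped or rejected, and the funnel is never active. The slow progress comes from the composite step itself, whose centering component can be diverted for exponentially many iterations. Making the normal radius smaller by a factor of order $\sqrt M$, with the other settings of Assumption 5.1, gives a polynomial bound on the same problems.

The lower bound has several limitations. It is exponential in the number of variables, but only $2^{\Omega(M^{1/40})}$ in the number of inequalities, and we have not tried to improve this exponent. The starting point is not centered. The example has repeated rows, so linear independence fails on the boundary of the polytope. However, the rank assumptions of [6] concern only limit points and nearly feasible iterates, and none of the first $2^N$ iterates is nearly feasible.

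Our proof does not cover radii that grow without bound. In that regime, (1.1) becomes a general bound-constrained least-squares problem. We also leave open where the transition occurs between constant normal radii and those of order $M^{-1/2}$.
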